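\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1:}\par\nopagebreak\smallskip}

\begin{document}
\title{The approximation threshold for the capacity of\\ bidirectional relaying quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K\ge 2$ nodes that exchange classical messages through a half-duplex relay. The uplink and the downlink are finite memoryless classical-quantum channels. The two phases may alternate arbitrarily often, and the parties have quantum memories but no prior entanglement. Serving a single sender determines the sum capacity up to a factor $K$. We prove that no algorithm guarantees a smaller factor, even for classical uplinks. For the bidirectional relaying channel the threshold is thus exactly $2$. The same factor is the worst-case loss of two-phase protocols. If the relay instead applies a fixed unitary gate to the systems of two nodes and returns them, no approximation is possible: for every integer $b\ge2$ it is undecidable whether a given diagonal gate carries at least $b$ bits per use or at most $1/b$. The same holds for its entangling capacity. The alphabet sizes and dimensions are part of the input, and the reductions start from $\mathrm{MIP}^*=\mathrm{RE}$.
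\end{abstract}

\section{Introduction}

A relay is the simplest means of extending the range of a quantum link, and two nodes which talk to each other through a relay form one of the smallest quantum networks. Boche, Cai, and Deppe \cite{BCD} studied this network for classical-quantum channels, following the classical work \cite{OSBB}. They determined the capacity region of the broadcast phase under two simplifying assumptions. The communication consists of one multiple-access phase followed by one broadcast phase, and the relay measures and decodes, which, as they point out, destroys coherence. We ask what can be said about the capacity without these assumptions.

Recent work suggests that an exact formula is too much to hope for. After first hardness results in \cite{BMZ}, Xiao \cite{Xi} showed that no algorithm finds the quantum capacity of a memoryless channel to within one qubit. Peng obtained a corresponding statement for the classical relay channel; see the account in \cite{Wy}, where Wydaeghe also determines the optimal order of the additive error for Gaussian networks. An additive obstruction does not exclude an estimate which is always correct to within one percent, and approximate capacities have been very useful in network information theory (cf.\ \cite{ADT}). The question is therefore which \emph{ratio} can be guaranteed. We answer it in two models.

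\begin{enumerate}
\item Let the uplink and the downlink be classical-quantum channels, and let the phases alternate freely. The capacity region lies in a computable rectangle and contains the triangle obtained by time sharing between the two directions. We show that it is undecidable whether the region is almost the whole rectangle or hardly larger than the triangle (Theorem~\ref{thm1}). Hence the best computable approximation ratio for the sum capacity is $2$. With $K$ nodes it is $K$.
\item Let the relay preserve coherence: it applies a fixed unitary gate to the two incoming systems and returns them. This is the bidirectional channel of Bennett, Harrow, Leung, and Smolin \cite{BHLS}. Here an arbitrarily large capacity cannot be distinguished from an arbitrarily small one (Theorem~\ref{thm2}). This holds for classical communication, with or without entanglement assistance, and for the entangling capacity, although the latter has an additive single-letter formula.
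\end{enumerate}

The authors of \cite{BHLS} asked how large the ancillas in that formula must be (cf.\ also \cite{LSW}). By the second result, no computable dimension suffices to attain even a fixed fraction of the capacity. We are not aware of an earlier result which determines the optimal approximation ratio of an uncomputable unassisted memoryless capacity.

Channels that work well when their inputs win a nonlocal game go back to Quek and Shor \cite{QS} and to Leditzky, Alhejji, Levin, and Smith \cite{LALS}. The latter derived an undecidability statement for senders with unlimited prior entanglement (for relays, cf.\ \cite{MP}). We combine their idea with $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. There are two main difficulties.

First, a finite downlink supplies entanglement at a bounded rate, whereas the dimension of a winning strategy has no computable bound. We modify the game so that any two of its measurements generate an algebra of known dimension. All but a bounded amount of the entanglement can then be used again, on average, and the answers need not be communicated. This step uses the bidirectional structure, since each node has to learn the question of the other afterwards.

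Second, the nodes can avoid losing a game by revealing a little information about their questions. To obtain a large gap we extract the questions from long words by hashing. If the game is hard, the nodes then fail unless one of them gives away almost its entire word. This is related to the fortification of games \cite{Mo,BVY}. Our analysis uses Uhlmann's theorem in the manner of the parallel repetition proofs \cite{JPY,CS}, and it bounds the gain per channel use as in \cite{BHLS,CLL}.

\section{Basic definitions}

\subsection{Protocols with many phases}

There are nodes $1,\dots,K$, where $K\ge2$, and a relay, which has the index $0$. Node $k$ holds a message $m_k\in M_k$ which all other nodes want to learn. In a multiple-access phase the nodes send to the relay over the \emph{uplink}. In a broadcast phase the relay sends to the nodes over the \emph{downlink}. The relay never sends and receives at the same time, but there may be any number of phases, and the relay is not required to decode. The case $K=2$ is the bidirectional relaying channel.

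\subsection{Notations and communication scenarios}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms are to base $2$. We write $\mathcal S(\cH)$ for the states on $\cH$, $S(\cdot)$ and $S(\cdot|\cdot)$ for the von Neumann entropy and the conditional entropy, $S(\cdot\|\cdot)$ for the relative entropy, $I$ for the mutual information, and $\chi$ for the Holevo quantity. We put $\Phi_d=d^{-1/2}\sum_{i=1}^d|i\rangle|i\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm, and $\|\cdot\|_1$ denotes the trace norm. For a bipartite vector $\phi$, $\|\phi\|_1$ and $\|\phi\|_\infty$ are the sum and the maximum of the singular values of its coefficient matrix.

A \emph{classical-quantum relaying channel} is a pair of maps
\[
W:\mathcal U_1\times\dots\times\mathcal U_K\to\mathcal S(\cH_0),\qquad
V:\mathcal U_0\to\mathcal S(\cH_1\otimes\dots\otimes\cH_K).
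\]
The marginal of the downlink $V$ at node $j$ is $V_j$. The uplink $W$ is \emph{classical} if all its outputs are diagonal in a fixed basis. When such a channel is the input of an algorithm, its matrix entries have rational real and imaginary parts.

A \emph{coherent relay} for two nodes is a unitary $U$ on $\cH_1\otimes\cH_2$. In one use, node $k$ supplies the system $\cH_k$ and gets it back after $U$ has acted. As inputs of algorithms we only need diagonal gates whose entries are roots of unity.

In a \emph{game}, two players receive random questions and give answers without communicating, and a predicate decides whether they win. A \emph{strategy} consists of a shared finite-dimensional state and a local measurement for each question. It is \emph{unentangled} if the state is a product state. A game is \emph{free} if the pair of questions is uniformly distributed on a product set $Q_1\times Q_2$.

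\subsection{Code concepts}

A code of length $n$ for $(W,V)$ uses $W$ and $V$ each $n$ times, in an order fixed in advance. Every party has a quantum memory. Initially the memory of node $k$ contains only $m_k$, and that of the relay is empty. Before a channel use, each sender applies an instrument to its memory, which may enlarge the memory, and sends the outcome as its input letter. Each output is added to the memory of its receiver. At the end every node measures its memory to estimate the other messages. An error occurs if any estimate is wrong. The code is a \emph{two-phase code} if all uses of $W$ precede all uses of $V$.

A tuple $(R_1,\dots,R_K)$ is achievable if there are codes of length $n\to\infty$ with $\liminf\frac1n\log|M_k|\ge R_k$ for all $k$ and with average error probability tending to zero. It is achievable \emph{with maximal error} if the error probability tends to zero uniformly in the messages. The \emph{sum capacity} $C(W,V)$ is the supremum of $\sum_kR_k$ over the achievable tuples. The same supremum for two-phase codes is $C_{\mathrm{two}}(W,V)$.

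A code of length $n$ for a coherent relay consists of $n$ uses of $U$ and arbitrary local operations. We denote its sum capacity by $C(U)$, and by $C_{\mathrm{ea}}(U)$ if the nodes may share any state, independent of the messages, in advance. The \emph{entangling capacity} is given by (cf.\ \cite{BHLS})
\[
\mathcal E(U)=\sup_\psi\,\bigl[\mathrm{Ent}(U\psi)-\mathrm{Ent}(\psi)\bigr],
\]
where $\mathrm{Ent}$ is the entropy of entanglement and $\psi$ ranges over the pure states with arbitrary local ancillas.

An algorithm is a \emph{$(\lambda,\beta)$-approximation} of a capacity $C$ if, for every channel, it halts with a rational number $c$ such that $C\le c\le\lambda C+\beta$. Its running time is not restricted.

\section{The approximation threshold of the classical-quantum relaying channel}

Standard arguments determine the sum capacity up to a factor $K$. For $u'=(u_j)_{j\ne k}$ let $W_{u'}$ be the channel from node $k$ to the relay which results from fixing the other inputs. We define
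\[
c_k=\min\Bigl\{\max_{u',P}\chi(P;W_{u'}),\ \max_P\min_{j\ne k}\chi(P;V_j)\Bigr\}.
\]

\begin{lemma}\label{easy}
Every achievable tuple satisfies $R_k\le c_k$ for all $k$, and
\[
\max_kc_k\le C_{\mathrm{two}}(W,V)\le C(W,V)\le\sum_kc_k .
\]
\end{lemma}

\begin{proof}
Node $k$ alone achieves $c_k$ in two phases. The other nodes repeat fixed letters, the relay decodes \cite{Ho,SW}, and it forwards the message with a code for the compound channel $\{V_j:j\neq k\}$ \cite{BB}.

For the converse let $B$ consist of the memories of all parties except node $k$, with copies of their input letters. Only a use of $W$ can increase $I(m_k;B)$, and it does so by $I(m_k;\cH_0|B)\le I(u_k;\cH_0|u')$. Likewise, if $B_j$ is the memory of a node $j\ne k$, only a use of $V$ can increase $I(m_k;B_j)$. The $i$th use adds at most $\chi(P_i;V_j)$, where $P_i$ is the distribution of its input. By concavity these terms sum to at most $n\chi(\frac1n\sum_iP_i;V_j)$. Fano's inequality gives $R_k\le c_k$.
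\end{proof}

The following theorem shows that the factor $K$ cannot be improved.

\begin{theorem}\label{thm1}
Given $K\ge2$, a rational $\varepsilon\in(0,1)$, and a Turing machine $\TM$, one can compute an integer $\ell\ge1/\varepsilon$ and a classical-quantum relaying channel $(W,V)$ for $K$ nodes, with classical uplink and rational entries, such that:
\begin{enumerate}
\item[(a)] If $\TM$ halts, then $(\ell,\dots,\ell)$ is achievable with maximal error. In particular, $C(W,V)\ge K\ell$.
\item[(b)] If $\TM$ does not halt, then $C(W,V)\le(1+\varepsilon)\ell$. This remains true if $V$ is replaced by any quantum broadcast channel and the parties share arbitrary prior entanglement.
\item[(c)] In both cases, $C_{\mathrm{two}}(W,V)\le(1+\varepsilon)\ell$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. We begin with the known tools.

\begin{lemma}[$\mathrm{MIP}^*=\mathrm{RE}$, cf.\ \cite{JNVWY}]\label{mip}
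From a Turing machine $\TM$ one can compute a game $G_0$ with the following properties. Let $\Xi$ be the disjoint union of its two question sets, let $\{1,\dots,\mu\}$ be its answer set, and let $\Omega=\Xi\times\{1,\dots,\mu\}$. Call $(\xi,a),(\xi',a')\in\Omega$ a losing pair if the questions $\xi,\xi'$ are asked together with positive probability and the answers $a,a'$ lose.
\begin{enumerate}
\item[(i)] If $\TM$ halts, there are projectors $p_v$, $v\in\Omega$, on a nonzero finite-dimensional space such that $\sum_ap_{(\xi,a)}=\id$ for all $\xi$ and $p_vp_w=0$ for all losing pairs $v,w$.
\item[(ii)] If $\TM$ does not halt, every strategy loses $G_0$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

In \cite{JNVWY} the halting case is stated as a perfect projective strategy whose projectors satisfy $(p\otimes\id)\psi=(\id\otimes p)\psi$. Restricting them to the support of the marginal of $\psi$ gives (i) (cf.\ \cite[Section 4]{Wy}).

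\begin{lemma}[Leftover Hashing, cf.\ \cite{Re}]\label{hash}
Let $0\le\rho_x\le\eta\sigma$ for $x\in\mathcal X$, where $\rho=\sum_x\rho_x$ and $\sigma\geq0$ have trace at most $1$. For a uniformly random function $f:\mathcal X\to\mathcal Y$,
\[
\E_f\sum_{y\in\mathcal Y}\Bigl\|\sum_{x:f(x)=y}\rho_x-\frac{\rho}{|\mathcal Y|}\Bigr\|_1\le\sqrt{|\mathcal Y|\eta}.
\]
\end{lemma}

\begin{lemma}[Uhlmann's Theorem with the Powers--St{\o}rmer Inequality, cf.\ \cite{Uh,PS}]\label{uhl}
For vectors $\phi,\phi'\in\cH\otimes\cH'$ with marginals $\rho,\rho'$ on $\cH'$, there is a unitary $Y$ on $\cH$ with $\|\phi-Y\phi'\|^2\le\|\rho-\rho'\|_1$.
\end{lemma}

\begin{lemma}[Frenkel's Integral Formula, cf.\ \cite{Fr,HT}]\label{fre}
For states $\rho$ and $\sigma$,
\[
S(\rho\|\sigma)=(\log e)\int_1^\infty\Bigl(\frac{\tr(\rho-\lambda\sigma)_+}{\lambda}+\frac{\tr(\sigma-\lambda\rho)_+}{\lambda^2}\Bigr)d\lambda ,
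\]
where the subscript $+$ denotes the positive part.
\end{lemma}

\step{A game whose entanglement can be used again}

\begin{lemma}\label{game}
From $\TM$ one can compute a free game $G$ with question sets $Q_1,Q_2$ and answer set $A$, a rational $\gamma\in(0,1)$, and an integer $\kappa$ such that:
\begin{enumerate}
\item[(i)] If $\TM$ halts, there are projective measurements $\{E^{1,q}_a\}_a$ and $\{E^{2,q'}_{a'}\}_{a'}$ on some space $\mathbb C^D$ with $E^{1,q}_aE^{2,q'}_{a'}=0$ whenever $a,a'$ lose on $q,q'$. For every $(q,q')\in Q_1\times Q_2$ the two measurements generate a $*$-algebra of dimension at most $\kappa$.
\item[(ii)] Every unentangled strategy wins with probability at most $1-\gamma$. If $\TM$ does not halt, this holds for every strategy.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct $v,w\in\Omega$ write $v\sim w$ if they have the same question or form a losing pair, in either order. Let $\nu=|\Omega|$. Let $z^\xi\in\{0,1\}^\Omega$ be the indicator of $\{\xi\}\times\{1,\dots,\mu\}$, and define the subcubes
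\[
\cZ_v=\{z\in\{0,1\}^\Omega:\ z_v=1,\text{ and } z_w=1\text{ only if }w=v\text{ or }w\sim v\}.
\]
Note that $z^\xi\in\cZ_{(\xi,a)}$ for all $a$.

We use a constraint system game (cf.\ \cite{CM}) whose variables have values $\pm1$. For each $v\in\Omega$ there is a variable $R_v$, and there is a $3\times3$ square of further variables, whose entries $(1,1)$ and $(2,2)$ are called $X_v$ and $Z_v$. Put $r_v=(1-R_v)/2$. There are three kinds of \emph{contexts}, that is, sets of variables with a list of admissible assignments.
\begin{enumerate}
\item Each row and each column of each square. The product must be $-1$ for the third column and $+1$ otherwise.
\item The pairs $\{X_u,X_v\}$ and $\{X_u,Z_v\}$ for $u\ne v$, and the pairs $\{X_u,R_v\}$ for $u\sim v$. All assignments are admissible.
\item The set of all $Z_v$ and all $R_v$. At most one $r_v$ may equal $1$. Moreover, for every $\xi$, if $Z_v=(-1)^{z^\xi_v}$ for all $v$, then $\sum_ar_{(\xi,a)}=1$.
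\end{enumerate}
The first player receives a uniformly random context and answers with an admissible assignment. The second receives an independent uniformly random variable and answers with a value. They lose if and only if the variable belongs to the context and the two values differ. We encode the answers in one set $A$ by fixing, for each question, a surjection from $A$ onto its possible answers. Put $Q=|Q_1||Q_2|$.

\smallskip
\emph{The halting case.} The projectors of Lemma~\ref{mip} satisfy $p_vp_w=0$ for $v\sim w$. We adjoin a qubit for every $v\in\Omega$ and one extra qubit. The square of $v$ acts on qubit $v$ and the extra qubit by the Mermin--Peres array of Pauli operators \cite{Me,Pe}
\[
\begin{pmatrix}X\otimes\id&\id\otimes X&X\otimes X\\ \id\otimes Z&Z\otimes\id&Z\otimes Z\\ X\otimes Z&Z\otimes X&Y\otimes Y\end{pmatrix},
\qquad\text{and we set}\quad r_v=p_v\otimes\sum_{z\in\cZ_v}|z\rangle\langle z|\otimes\id .
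\]
If $v\ne w$ and $\cZ_v$ meets $\cZ_w$, then $v\sim w$. Hence the $r_v$ are mutually orthogonal. They commute with all $Z_u$, and $\sum_ar_{(\xi,a)}$ is the identity on the block $z=z^\xi$. For $u\sim v$ the set $\cZ_v$ is invariant under flipping $z_u$, so $X_u$ commutes with $r_v$. Thus the observables of each context commute and have only admissible joint eigenvalues. Their spectral projectors give measurements with the required orthogonality.

Now fix a context and a variable. If at most one $R_v$ occurs in them, their observables lie in the tensor product of $\mathrm{span}\{\id,p_v\}$ with the algebra of all $\nu+1$ qubits. This algebra has dimension at most $\kappa:=2^{2\nu+3}$.

Otherwise there is a $u$ such that they lie in the algebra generated by all $Z_v$, all $R_v$, and all operators on qubit $u$ and the extra qubit. This algebra is block diagonal with respect to $(z_v)_{v\ne u}$. Suppose that $r_v$ and $r_w$, with $v\ne w$, are both nonzero on a block, and say $v\ne u$. Then $z_v=1$ for both strings of the block, and one of these strings lies in $\cZ_w$. So $v\sim w$ and $p_vp_w=0$. The projectors $p_v$ which occur in one block are therefore mutually orthogonal, and the dimension is at most $2^{\nu-1}\cdot16(\nu+1)\le\kappa$. This proves (i).

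\smallskip
\emph{An algebraic identity.} Let $\mathfrak A$ be the algebra over $\mathbb Q$ generated by the variables $y$, subject only to $y^2=1$, with the involution $*$ that reverses words. Let $\cI$ be the two-sided ideal generated, for each context $c$, by the commutators of its variables and by the products $\prod_{y\in c}(1+\omega_yy)/2$ for its inadmissible assignments $\omega$. All products are taken in a fixed order. Then $\cI^*=\cI$, and $\cI$ contains each polynomial in the variables of a context which vanishes on its admissible assignments. We write $\equiv$ for equality modulo $\cI$.

Let $y,y'$ be the entries $(1,2)$ and $(2,1)$ of the square of $v$. The entry $(3,3)$ is congruent to $yZ_vX_vy'$ by the third row and to $-yX_vZ_vy'$ by the third column. Hence $X_vZ_v\equiv-Z_vX_v$. For $z\in\{0,1\}^\Omega$ and $f\in\mathfrak A$ put
\[
e_z=\prod_u\frac{1+(-1)^{z_u}Z_u}{2},\qquad X^z=\prod_uX_u^{z_u},\qquad\Gamma(f)=\sum_zX^zfX^z .
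\]
Modulo $\cI$, the $e_z$ are orthogonal idempotents, the $X^z$ are commuting involutions, and $X^{z'}e_zX^{z'}\equiv e_{z+z'}$. Since $r_v$ and $r_w$ commute with $e_z$ modulo $\cI$, it follows that
\begin{equation}\label{gam}
\Gamma(r_we_z)\Gamma(r_ve_z)\equiv\Gamma(r_wr_ve_z)\equiv0\qquad(v\ne w).
\end{equation}
Furthermore $\Gamma(X_ufX_u)\equiv\Gamma(f)$, and $X_u$ commutes with $r_v$ modulo $\cI$ for $u\sim v$. Therefore the class of $\Gamma(r_ve_z)$ is the same for all $z\in\cZ_v$.

For $v=(\xi,a)$ let $t_v=r_{(\xi,a)}(1-r_{(\xi,a-1)})\cdots(1-r_{(\xi,1)})$, where the first factor is omitted if $a=\mu$. Define
\[
\pi_v=\sum_z\bigl(t_vX^{z+z^\xi}e_z\bigr)^*\bigl(t_vX^{z+z^\xi}e_z\bigr).
\]
These elements describe a sequence of binary measurements and a unitary correction. Indeed, $\sum_at_{(\xi,a)}^*t_{(\xi,a)}=1$ and $\sum_ze_z^*e_z=1$ hold in $\mathfrak A$ itself. So $\{\pi_{(\xi,a)}\}_a$ becomes a POVM whenever arbitrary $\pm1$-valued observables are substituted for the variables. The third context gives $t_ve_{z^\xi}\equiv r_ve_{z^\xi}$, whence $\pi_v\equiv\Gamma(r_ve_{z^\xi})$. If $v\sim w$, the indicator of $\{v,w\}$ lies in $\cZ_v\cap\cZ_w$. Thus (\ref{gam}) yields, for every machine $\TM$,
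\begin{equation}\label{ideal}
\pi_w\pi_v\in\cI\qquad\text{for all losing pairs }v,w.
\end{equation}

\smallskip
\emph{The gap.} Consider a strategy for $G$ which loses with probability $\delta_0$. After a dilation it has a pure state $\psi$ and projective measurements. Let $A_{c,y}$ for $y\in c$ and $B_y$ be the $\pm1$-valued observables of the two players. Then
\[
\|(A_{c,y}-B_y)\psi\|\le\delta:=2\sqrt{Q\delta_0}.
\]
We move operators from one player to the other in the usual way (cf.\ \cite{SV}). Below, the constants in $O(\delta)$ are computable and independent of the strategy.

Replacing one letter at a time gives $\|f(B)\psi-f^*(A)\psi\|=O(\delta)$ for each $f\in\mathfrak A$. Here $A_y$ may be $A_{c,y}$ for any choice of a context $c\ni y$. If $g$ is a generator of $\cI$ that belongs to the context $c$, we choose this context for all its variables. Then $g^*(A)=0$, so $\|g(B)\psi\|=O(\delta)$. From now on fix one context for each variable. For words $f_1,f_2$,
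\[
\|(f_1gf_2)(B)\psi\|\le\|g(B)f_2^*(A)\psi\|+O(\delta)=\|g(B)\psi\|+O(\delta)=O(\delta).
\]
By (\ref{ideal}), an exhaustive search finds a representation of $\pi_w\pi_v$ as a rational combination of such elements $f_1gf_2$. Hence $\|(\pi_w\pi_v)(B)\psi\|=O(\delta)$.

Let the players play $G_0$ with the POVMs $\pi_v(A)$ and $\pi_w(B)$. A losing pair has conditional probability
\[
\langle\psi|\pi_w(B)\pi_v(A)|\psi\rangle\le\|\pi_w(B)\pi_v(B)\psi\|+O(\delta)=O(\delta).
\]
So they lose $G_0$ with probability at most $c_0\delta$, for a computable integer $c_0\ge1$. If $\TM$ does not halt, then $c_0\delta\ge1/2$, that is, $\delta_0\ge\gamma:=1/(16Qc_0^2)$. Finally, no assignment of signs satisfies the six constraints of a square. An unentangled strategy is a mixture of deterministic ones, so it loses with probability at least $1/Q\ge\gamma$.
\end{proof}

\step{Definition of the channel}

Let $G,\gamma,\kappa$ be as in Lemma~\ref{game}, and put $Q=|Q_1||Q_2|$ and $N=Q|A|^{K-1}$. For a rational $\theta\in(0,1)$ let $t$ be the least positive integer, and then $\eta$ the largest power of $1/2$, such that
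\begin{equation}\label{par}
(1-\gamma)^{t/2}\le\theta/2,\qquad 2tN^{Kt/2}(Q\eta)^{1/4}\le\theta/2 .
\end{equation}
In particular $\sqrt\eta\le\theta$. For Theorem~\ref{thm1} we choose
\begin{equation}\label{par2}
\theta=\frac{\varepsilon}{8K^2},\qquad h=\lceil\theta^{-2}\rceil,\qquad\text{and an integer}\quad
\ell\ge\frac2\varepsilon\Bigl(Kht\log N+2K\log\frac2\eta\Bigr).
\end{equation}

A \emph{seed} is a pair $s=(f,g)$ of functions $f:\{0,1\}^\ell\to Q_1$ and $g:\{0,1\}^\ell\to Q_2$. Let $\Sigma$ be the set of all seeds. An input letter of node $k$ is a pair $u_k=(x_k,\alpha_k)$. It consists of a \emph{word} $x_k\in\{0,1\}^\ell$ and a table of answers $\alpha_k(j,s)\in A$, one for each node $j\ne k$ and each $s\in\Sigma$. The inputs \emph{pass} the seed $s=(f,g)$ if, for all $j<k$, the answers $\alpha_j(k,s),\alpha_k(j,s)$ win $G$ on the questions $f(x_j),g(x_k)$. This event is determined by the \emph{reports}
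\[
\bigl(f(x_k),\,g(x_k),\,(\alpha_k(j,s))_{j\ne k}\bigr),\qquad k=1,\dots,K .
\]
A report takes at most $N$ values, however large $\ell$ is.

The uplink $W$ draws $ht$ independent uniform seeds. It outputs $(x_1,\dots,x_K)$ if the inputs pass all of them, and an erasure symbol otherwise. The input alphabet of the downlink $V$ is the output alphabet of $W$. The downlink delivers its input letter to every node without noise. In addition, for each pair of nodes and each seed, it delivers a copy of $\Phi_L$ to this pair, where $L=4\kappa$. Both channels have rational entries and are computable from $K,\varepsilon,\TM$.

\step{Definition of the code}

Suppose that $\TM$ halts, and take the measurements on $\mathbb C^D$ from Lemma~\ref{game}. The code has $n$ rounds, each consisting of a use of $W$ followed by a use of $V$. The relay repeats what it receives.

For every pair $j<k$ and every seed $s=(f,g)$, the nodes $j$ and $k$ maintain a \emph{reservoir} $\Phi_B$, whose dimension $B$ they both know. During the first $n_0=\lceil\sqrt n\rceil$ rounds they only collect entanglement, so that $B=L^{n_0}$. In every later round each node takes the next $\ell$ bits of its message as its word, and each reservoir is treated as follows.
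\begin{enumerate}
\item Both nodes test whether their half lies in the span of the first $D\lfloor B/D\rfloor$ basis vectors. They obtain the same result. The test fails with probability less than $D/B$, and we count this as an error. Otherwise they hold $\Phi_{\lfloor B/D\rfloor}\otimes\Phi_D$.
\item On $\Phi_D$, node $j$ measures $\{E^{1,f(x_j)}_a\}_a$ and node $k$ measures the transposes of $\{E^{2,g(x_k)}_{a'}\}_{a'}$. They enter the outcomes as $\alpha_j(k,s)$ and $\alpha_k(j,s)$. These answers win with certainty. If no test in step 1 has failed, the inputs thus pass every seed, and after the use of $V$ all nodes know all words.
\item Both nodes now know the algebra generated by their two measurements. They take an agreed unitary $Y$ which brings it to the form $\bigoplus_i\mathbb C^{d_i\times d_i}\otimes\id_{D_i}$, and apply $Y\otimes\overline Y$. The coefficient matrix of their state was proportional to $E^{1,f(x_j)}_aE^{2,g(x_k)}_{a'}$, so it now has this block form. Each node measures $i$ and discards the factor $\mathbb C^{d_i}$. They obtain the same $i$ and are left with exactly $\Phi_{D_i}$, whatever the answers were.
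\item They add $\Phi_{D_i}$ and the new copy of $\Phi_L$ to the reservoir. Its dimension becomes $B'=\lfloor B/D\rfloor D_iL$.
\end{enumerate}

\step{Analysis of errors}

Fix the messages. The projectors onto the blocks commute with both measurements. Given the past and the success of step 1, the outcome $i$ therefore has probability $d_iD_i/D$, and $\E[D/D_i]=\sum_id_i\le\kappa$. After a success we have $B\ge D$, so $\lfloor B/D\rfloor\ge B/(2D)$ and
\[
\E\Bigl[\frac1{B'}\Bigr]\le\frac{2\kappa}{LB}=\frac1{2B}.
\]
Thus the expectation of $1/B$, restricted to the event that no error has occurred, is at least halved in each round. The probability that the first error occurs at a given reservoir is at most $\sum_{i\ge0}2^{-i}DL^{-n_0}=2DL^{-n_0}$. The total error probability is at most $K^2|\Sigma|DL^{-n_0}$, and each node has sent $(n-n_0)\ell$ bits. This proves (a).

\step{Hidden words fail the tests}

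Lemmas~\ref{hid} and \ref{ent} below hold for all $\theta$ and $\ell$, with $t$ and $\eta$ given by (\ref{par}). Let party $k$ hold a system $\mathcal L_k$, $0\le k\le K$, and let $\overline{\mathcal L}_k$ denote all the other systems together. Suppose that, for $k\ge1$, the input $u_k$ is the outcome of a projective measurement on $\mathcal L_k$. Let $P^k_x$ be the projector for $x_k=x$, and let $\Delta_k(\cdot)=\sum_xP^k_x(\cdot)P^k_x$. Let $\Pi_s$ be the projector for passing the seed $s$. These projectors commute, so the probability of passing $t$ independent seeds is given by
\[
F=\E\,\Pi_{s_1}\cdots\Pi_{s_t}=(\E_s\Pi_s)^t .
\]

We say that a vector $\phi$ with $\|\phi\|\le1$ \emph{hides} $x_k$ if there is an operator $\sigma\ge0$ on $\overline{\mathcal L}_k$ with $\tr\sigma\le1$ and
\[
\tr_{\mathcal L_k}\bigl(P^k_x|\phi\rangle\langle\phi|\bigr)\le\eta\sigma\qquad\text{for all }x .
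\]
This property is preserved by contractions on $\overline{\mathcal L}_k$ and by projectors on $\mathcal L_k$ which commute with all $P^k_x$.

For a projector $\Theta$ on $\mathcal L_k$, let $\hat\Theta$ be the spectral projector of $\Delta_k(\Theta)$ for the interval $[0,\eta]$. It commutes with all $P^k_x$, and $\|P^k_x\hat\Theta\Theta\|^2=\|P^k_x\hat\Theta\Delta_k(\Theta)\hat\Theta P^k_x\|\le\eta$. Taking for $\sigma$ the marginal of $\phi$, we see that
\begin{equation}\label{filter}
\hat\Theta\Theta\phi\ \text{ hides } x_k\text{ whenever }\|\phi\|\le1 .
\end{equation}

\begin{lemma}\label{hid}
Let $\phi$ hide $x_j$ and $x_k$ for some $j<k$. Assume that $\TM$ does not halt, or that $\phi$ is a product vector of the $K+1$ systems. Then $\langle\phi|F|\phi\rangle\le\theta^2$.
\end{lemma}

\begin{proof}
We first treat one seed $s=(f,g)$. Let $P_{f,q}=\sum_{x:f(x)=q}P^j_x$. Lemma~\ref{uhl}, applied to $P_{f,q}\phi$ and $|Q_1|^{-1/2}\phi$, gives a unitary $Y_{f,q}$ on $\mathcal L_j$. Define the isometries
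\[
J_f=\sum_{q\in Q_1}|q\rangle\otimes P_{f,q},\qquad\tilde J_f=|Q_1|^{-1/2}\sum_{q\in Q_1}|q\rangle\otimes Y_{f,q}.
\]
By Lemma~\ref{hash}, $\E_f\|(J_f-\tilde J_f)\phi\|^2\le\sqrt{Q\eta}$. Define $J_g$ and $\tilde J_g$ on $\mathcal L_k$ in the same way.

Let $\Lambda_s$ be the projector for the event that $\alpha_j(k,s)$ and $\alpha_k(j,s)$ win on the questions in the two new registers. Then $\|\Pi_s\phi\|\le\|\Lambda_s(J_f\otimes J_g)\phi\|$. Consider the strategy for $G$ in which the players share the normalized $\phi$, apply the unitaries belonging to their questions, and measure these two table entries. Lemma~\ref{game}(ii) applies to it and gives $\|\Lambda_s(\tilde J_f\otimes\tilde J_g)\phi\|^2\le(1-\gamma)\|\phi\|^2$. Replacing the isometries one at a time, we obtain
\begin{equation}\label{one}
\bigl(\E_s\|\Pi_s\phi\|^2\bigr)^{1/2}\le\sqrt{1-\gamma}\,\|\phi\|+2(Q\eta)^{1/4}.
\end{equation}

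Now let $a_i^2=\E\|\Pi_{s_1}\cdots\Pi_{s_i}\phi\|^2$. For fixed seeds we split $\Pi_{s_1}\cdots\Pi_{s_i}\phi$ according to all reports. There are at most $N^{Ki}$ parts. They are orthogonal, and remain so after a further $\Pi_s$. Each part arises from $\phi$ by a product of local projectors which are functions of the inputs, so it satisfies the hypotheses of the lemma. We apply (\ref{one}) to each part. Minkowski's inequality gives
\[
a_{i+1}\le\sqrt{1-\gamma}\,a_i+2N^{Ki/2}(Q\eta)^{1/4}.
\]
By (\ref{par}), $\langle\phi|F|\phi\rangle^{1/2}=a_t\le\theta$.
\end{proof}

\step{From hidden words to entropies}

Let $S(x_k|\overline{\mathcal L}_k)_\psi$ be the conditional entropy after only $x_k$ has been measured on $\psi$.

\begin{lemma}\label{ent}
Let $\psi$ be a unit vector and $p=1-\langle\psi|F|\psi\rangle$. Assume that $\TM$ does not halt, or that $\psi$ is a product vector. Then
\[
\sum_{k=1}^KS(x_k|\overline{\mathcal L}_k)_\psi\le\ell\Bigl(1+2K^2\theta+\frac{K^2p}\theta\Bigr)+2K\log\frac2\eta .
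\]
\end{lemma}

\begin{proof}
Fix $k$, let $\rho$ be the marginal of $\psi$ on $\mathcal L_k$, and let $\sigma=\Delta_k(\rho)$. Since $\psi$ is pure,
\[
S(x_k|\overline{\mathcal L}_k)_\psi=S(\sigma)-S(\rho)=S(\rho\|\sigma).
\]
Let $\Theta$ project onto the support of $(\rho-\eta^{-2}\sigma)_+$. The function $\tr(\rho-\lambda\sigma)_+$ is at most $1$, and it is at most $\tr\Theta\rho$ for $\lambda\ge\eta^{-2}$. By the pinching inequality $\rho\le2^\ell\sigma$ it vanishes for $\lambda\ge2^\ell$. The second term in Lemma~\ref{fre} contributes at most $\log e<2$. Hence
\[
S(\rho\|\sigma)\le2\log(2/\eta)+\ell\tr\Theta\rho .
\]
Moreover $\tr\Delta_k(\Theta)\rho=\tr\Theta\sigma\le\eta^2$, so Markov's inequality gives $\|(\id-\hat\Theta)\psi\|^2\le\eta\le\theta^2$. The operator $T_k=\hat\Theta\Theta\hat\Theta$ therefore satisfies $\langle\psi|T_k|\psi\rangle\ge\tr\Theta\rho-2\theta$, and
\begin{equation}\label{single}
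S(x_k|\overline{\mathcal L}_k)_\psi\le2\log(2/\eta)+\ell\bigl(\langle\psi|T_k|\psi\rangle+2\theta\bigr).
\end{equation}

For $j<k$ the vector $\phi=T_jT_k\psi$ hides $x_j$ and $x_k$ by (\ref{filter}), and it is a product vector if $\psi$ is one. The Cauchy--Schwarz inequality and Lemma~\ref{hid} give
\[
\langle\psi|T_jT_k|\psi\rangle=\langle\psi|F|\phi\rangle+\langle\psi|\id-F|\phi\rangle\le\theta+\sqrt p\le2\theta+p/\theta .
\]
The $T_k$ commute and lie between $0$ and $\id$. Thus $\sum_kT_k\le\id+\sum_{j<k}T_jT_k$, because the corresponding multi-affine inequality holds at the corners of $[0,1]^K$. Summing (\ref{single}) over $k$ and using $2K\le K^2$ proves the lemma.
\end{proof}

\step{The converse}

Assume that $\TM$ does not halt, or that the code has two phases. Let the messages be independent and uniform.

We first make all states pure. Node $k$ starts with $|M_k|^{-1/2}\sum_m|m\rangle|m\rangle|m\rangle$ and works only with the third copy. We write $m_k$ for the first copy. Each instrument and each use of the downlink is replaced by an isometry. Its environment stays, untouched, with the acting party, which for the downlink is the relay. In particular, each node keeps an untouched copy of each of its input letters. The purification of any prior shared state is given to the relay. Let $\mathcal L_k$ be everything that party $k$ holds.

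Next we replace each use of $W$ by a public discussion. Divide its seeds into $h$ blocks of $t$ seeds. The events ``the first $i$ blocks are passed and block $i+1$ is not'', for $0\le i<h$, are disjoint. For the use under consideration, fix an $i$ for which this event has probability at most $1/h$ in the original code. The discussion has three steps.
\begin{enumerate}
\item The seeds of the first $i$ blocks are drawn in public. Each node measures its reports for these seeds and announces them.
\item If these seeds are all passed, each node measures its word and announces it.
\item The remaining seeds are drawn, and their reports are measured and announced.
\end{enumerate}
The relay reads the output of $W$ from the transcript. Only functions of letters with untouched copies are measured, so the joint distribution of messages and estimates is that of the original code. Given the whole transcript $\tau$ so far, the global state $\psi_\tau$ is pure. For a two-phase code it is a product vector during all uses of $W$.

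We follow the quantities
\[
I_k=I(m_k;\overline{\mathcal L}_k\,\tau),\qquad k=1,\dots,K,
\]
which are zero at the start. Local isometries and the drawing of seeds do not change $I_k$. An announcement by another node is a channel applied to $\overline{\mathcal L}_k\tau$. So is a use of the downlink, after which the output for node $k$ is removed from $\overline{\mathcal L}_k$. Neither increases $I_k$. If node $k$ announces a classical value $w$, then $I_k$ increases by
\[
I(m_k;w|\overline{\mathcal L}_k\tau)\le S(w|\overline{\mathcal L}_k\tau).
\]
Hence steps 1 and 3 together increase $\sum_kI_k$ by at most $Kht\log N$.

The measurements in step 2 commute, so in estimating $I_k$ we may let node $k$ speak first. This step therefore increases $\sum_kI_k$ by at most
\[
\sum_{\tau}\Pr(\tau)\sum_kS(x_k|\overline{\mathcal L}_k)_{\psi_\tau},
\]
where $\tau$ runs over the transcripts after step 1 in which the first $i$ blocks were passed. By the choice of $i$ we have $\sum_\tau\Pr(\tau)(1-\langle\psi_\tau|F|\psi_\tau\rangle)\le1/h\le\theta^2$. By Lemma~\ref{ent} and (\ref{par2}), one use of $W$ increases $\sum_kI_k$ by at most
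\[
Kht\log N+2K\log\frac2\eta+\ell(1+3K^2\theta)\le(1+\varepsilon)\ell .
\]
If $P_e$ is the average error probability, Fano's inequality now gives
\[
(1-P_e)\sum_k\log|M_k|-K\le n(1+\varepsilon)\ell .
\]
No property of the downlink was used. This proves (b) and (c), and completes the proof of Theorem~\ref{thm1}.\qed

\section{The capacities of the coherent relay}

Lemma~\ref{easy} holds because a node with classical inputs can do no better for its partner than to repeat a fixed letter. For a unitary gate this is false. A controlled phase transmits nothing unless the receiver supplies a superposition, so both words have to be hidden even for communication in one direction. This leads to an unbounded gap.

\begin{theorem}\label{thm2}
Given an integer $b\ge2$ and a Turing machine $\TM$, one can compute a diagonal bipartite gate $U$, whose entries are roots of unity, such that:
\begin{enumerate}
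\item[(a)] If $\TM$ halts, then $\mathcal E(U)\ge b$, and the rate pairs $(b,0)$ and $(0,b)$ are achievable with zero error and without prior entanglement.
\item[(b)] If $\TM$ does not halt, then $\mathcal E(U)\le1/b$ and $C(U)\le C_{\mathrm{ea}}(U)\le1/b$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.}
\step{Definition of the gate}

We use the inputs and seeds of the preceding section with $K=2$, but now we put $\theta=\ell^{-2}$ in (\ref{par}). Let $d_0$ be the least positive integer with
\begin{equation}\label{d0}
N^{2t}\sqrt{2/\eta}\;2^{(1-d_0)/2}\le\theta .
\end{equation}
For a fixed game, $t$, $\log(1/\eta)$, and $d_0$ are $O(\log\ell)$. A search therefore finds a multiple $\ell=bm$ of $b$ with
\begin{equation}\label{ell}
\ell\ge16b^2(d_0^2+77).
\end{equation}
In particular $d_0\le\ell$. Let $\cH_k$ have the input letters $u_k$ as an orthonormal basis, and define
\[
\sZ=\sum_{x,x'}(-1)^{x\cdot x'}P^1_x\otimes P^2_{x'},\qquad\sH=F\sZ,\qquad U=\exp\Bigl(\frac{\mathrm i\pi}{2m}\sH\Bigr).
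\]
The operator $\sZ$ is a product of $\ell$ controlled-$Z$ gates between the two words. The operator $\sH$ is diagonal with rational entries, and $\|\sH\|\le1$.

\step{Definition of the code}

Suppose that $\TM$ halts, and for the moment let the nodes share $\Psi=\Phi_D^{\otimes|\Sigma|}$. Node 1 applies the isometry
\[
|x\rangle\otimes\zeta\ \longmapsto\ \sum_\alpha|x,\alpha\rangle\otimes\Bigl(\bigotimes_{s=(f,g)}E^{1,f(x)}_{\alpha(2,s)}\Bigr)\zeta
\]
to an $\ell$-qubit register and its half of $\Psi$. Node 2 does the same with the transposes of $E^{2,g(x)}_{\alpha(1,s)}$. For any state of the two registers, the result is supported on inputs which pass every seed. There $F=\id$, so $U^m$ acts as $\exp(\mathrm i\pi\sZ/2)=\mathrm i\sZ$. Both isometries preserve the words, so they commute with $\sZ$ and can then be undone. In this way $m$ uses of $U$ implement $\ell$ controlled-$Z$ gates and return $\Psi$ exactly.

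One controlled-$Z$ gate creates one ebit, or transmits one bit in either chosen direction. Hence $\mathcal E(U)\ge\ell/m=b$, and the rate $b$ is achievable in either direction once $\Psi$ is available.

In particular, $U$ is not a product of local unitaries. As it is diagonal, the matrix of its entries indexed by $(u_1,u_2)$ has a nonzero $2\times2$ minor. So $U$ restricts to an entangling two-qubit gate. Finitely many uses of any such gate, together with local unitaries, implement a controlled-NOT gate exactly \cite{Br}. Thus $\Psi$ can be prepared with a number of uses that does not depend on the length of the code. This proves (a).

\step{Vectors of bounded Schmidt rank}

From now on suppose that $\TM$ does not halt. Let $\mathcal L_k$ consist of $\cH_k$ and an arbitrary ancilla, and let $\mathcal L_0$ be trivial. The operator $F$ is an average of sums of at most $N^{2t}$ products of local projectors. The operator $\sZ$ is a sum of $2^\ell$ products of local contractions. So they increase the norm $\|\cdot\|_1$ of a vector by factors of at most $N^{2t}$ and $2^\ell$, respectively. For $\phi$ of Schmidt rank at most $R$ and any $\phi'$ we get
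\begin{equation}\label{far}
|\langle\phi'|\sH|\phi\rangle|\le N^{2t}2^\ell\sqrt R\,\|\phi\|\,\|\phi'\|_\infty .
\end{equation}
We claim that also
\begin{equation}\label{mid}
|\langle\phi'|\sH|\phi\rangle|\le\theta\|\phi\|\,\|\phi'\|+N^{2t}\sqrt{2R/\eta}\,\|\phi\|\,\|\phi'\|_\infty .
\end{equation}

We may assume $\|\phi\|=1$. Let $\Theta_1,\Theta_2$ project onto the supports of the two marginals of $\phi$. By (\ref{filter}) the vector $\phi_0=\hat\Theta_1\hat\Theta_2\phi$ hides both words. Since $F^2\le F$, Lemma~\ref{hid} gives $\|\sH\phi_0\|=\|F\phi_0\|\le\theta$.

On the other hand $\tr\Delta_k(\Theta_k)\le R$, so $\id-\hat\Theta_k$ has rank at most $R/\eta$. The projectors $\hat\Theta_k$ commute with $\sZ$. Hence
\[
\sZ(\phi-\phi_0)=(\id-\hat\Theta_1)\sZ\phi+\hat\Theta_1(\id-\hat\Theta_2)\sZ\phi
\]
has Schmidt rank at most $2R/\eta$ and norm at most $1$. It follows that $\|\sH(\phi-\phi_0)\|_1\le N^{2t}\sqrt{2R/\eta}$, which proves (\ref{mid}).

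\step{The rate of change of the entanglement}

Let a unit vector evolve under $e^{\mathrm i\tau\sH}$, $\tau\in\mathbb R$. The eigenvalues of its marginal can be chosen analytic in $\tau$. Since they are nonnegative, they vanish to at least second order at their zeros. The entropy is thus differentiable. If $\psi$ is the current vector and $\rho$ is its marginal, then
\[
\Bigl|\frac{d}{d\tau}\mathrm{Ent}\Bigr|=2\bigl|\operatorname{Im}\langle\psi|\sH(-\log\rho)|\psi\rangle\bigr|,
\]
with the logarithm taken on the support of $\rho$.

For $j\ge0$ let $\psi_j$ be the part of the Schmidt decomposition of $\psi$ that belongs to the eigenvalues of $\rho$ in $(2^{-j-1},2^{-j}]$. The vector $(-\log\rho)\psi$ differs from $\sum_jj\psi_j$ by at most $1$ in norm. Since $\sH$ is Hermitian,
\begin{equation}\label{rate}
\Bigl|\frac{d}{d\tau}\mathrm{Ent}\Bigr|\le2+2\sum_{d\ge1}d\,\omega(d),\qquad\omega(d)=\sum_j|\langle\psi_{j+d}|\sH|\psi_j\rangle| .
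\end{equation}
The Schmidt rank of $\psi_j$ is at most $2^{j+1}\|\psi_j\|^2$. We also have $\|\psi_{j+d}\|_\infty\le2^{-(j+d)/2}$ and $\sum_j\|\psi_j\|\|\psi_{j+d}\|\le1$. Therefore $\|\sH\|\le1$, (\ref{mid}), and (\ref{far}) give
\[
\omega(d)\le\min\Bigl\{1,\ \ \theta+N^{2t}\sqrt{2/\eta}\;2^{(1-d)/2},\ \ N^{2t}2^\ell2^{(1-d)/2}\Bigr\}.
\]
By (\ref{d0}), $\omega(d)\le2\theta$ for $d>d_0$. By (\ref{d0}) and $d_0\le\ell$, we have $\omega(d)\le2^{(3\ell-d)/2}\le2^{-d/4}$ for $d>6\ell$. Consequently
\[
\sum_{d\ge1}d\,\omega(d)\le d_0^2+6\ell(6\ell+1)\theta+\sum_{d\ge1}d\,2^{-d/4}\le d_0^2+42+34 .
\]
We integrate (\ref{rate}) over a time $\pi/(2m)$ and use (\ref{ell}). For every pure state, with any ancillas,
\begin{equation}\label{change}
|\mathrm{Ent}(U\psi)-\mathrm{Ent}(\psi)|\le\frac{\pi b(d_0^2+77)}{\ell}\le\frac1{4b}.
\end{equation}
In particular $\mathcal E(U)\le1/b$.

\step{The converse}

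Purify a given code, including the prior shared state and the message of node 2. For each value of $m_1$ the state is then a unit vector $\psi_{m_1}$, and
\[
I(m_1;\mathcal L_2)=\mathrm{Ent}\Bigl(|M_1|^{-1/2}\sum_{m_1}|m_1\rangle\otimes\psi_{m_1}\Bigr)-\frac1{|M_1|}\sum_{m_1}\mathrm{Ent}(\psi_{m_1}),
\]
where the additional register is on the side of node 1. This quantity is zero at the start and is invariant under local isometries. By (\ref{change}) it grows by at most $1/(2b)$ in each use of $U$. Fano's inequality gives $R_1\le1/(2b)$, and in the same way $R_2\le1/(2b)$. This proves (b).\qed

\medskip
Lemma~\ref{easy} and the two theorems together settle the approximation problem in both models.

\begin{corollary}\label{cor}
Let $\lambda\ge1$ and $\beta>0$.
\begin{enumerate}
\item For each $K\ge2$, the sum capacity of classical-quantum relaying channels with $K$ nodes has a $(\lambda,\beta)$-approximation if and only if $\lambda\ge K$. This also holds for the subclass with classical uplinks.
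\item None of $C(U)$, $C_{\mathrm{ea}}(U)$, and $\mathcal E(U)$ has a $(\lambda,\beta)$-approximation, even for diagonal gates whose entries are roots of unity.
\item There is no computable function $d(U)$ such that, for all these gates, ancillas of dimension $d(U)$ suffice to increase the entanglement by $\mathcal E(U)/\lambda$ in one use.
\end{enumerate}
\end{corollary}

\begin{proof}
The numbers $c_k$ are computable to any precision, as they are formed from maxima of computable continuous functions on simplices. By Lemma~\ref{easy}, a rational number between $\sum_kc_k$ and $\sum_kc_k+\beta$ is a $(K,\beta)$-approximation.

If $\lambda<K$, choose $\varepsilon$ with $\lambda(1+\varepsilon)+\beta\varepsilon<K$. On the channel of Theorem~\ref{thm1}, a $(\lambda,\beta)$-approximation returns at least $K\ell$ if $\TM$ halts, and less than $K\ell$ otherwise. It would thus decide the halting problem.

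The second statement follows in the same way from Theorem~\ref{thm2} with $b>\lambda+\beta$. For the third, the largest increase with ancillas of a given dimension is computable to any precision. Such a function $d(U)$ would therefore give a $(\lambda,1)$-approximation of $\mathcal E(U)$.
\end{proof}

\begin{remark}
By Lemma~\ref{easy}, $C(W,V)\le K\,C_{\mathrm{two}}(W,V)$ for every classical-quantum relaying channel. Theorem~\ref{thm1}, applied to any halting machine, shows that this constant is optimal. The separation into two phases in \cite{BCD} can thus cost arbitrarily close to one half of the sum capacity, whatever the relay does between the phases, and it never costs more.
\end{remark}

\begin{remark}
The first part of Corollary~\ref{cor} applies to every formula that can be evaluated, for instance an optimization of entropies over auxiliary systems of computably bounded dimension. No general outer bound of this kind has a better worst-case ratio than the cut-set bound of Lemma~\ref{easy}. In our code the relay only repeats its input. For $K=2$, the gap of Theorem~\ref{thm1} therefore also holds for the two-way channel $V\circ W$ (cf.\ \cite{CLL}), which has classical inputs and quantum outputs.
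\end{remark}

\begin{remark}
The alphabets in both theorems depend on $\TM$ and are very large. We make no statement about a single fixed channel. The code for Theorem~\ref{thm1} needs a downlink with entangled outputs, quantum memories, and an unbounded number of phases. Our proof does not determine the approximation threshold for entirely classical networks or for $C_{\mathrm{two}}$. Nor does it address the maximal-error region of deterministic two-phase codes, which was left open in \cite{BCD}.
\end{remark}

\end{document}
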